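\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Pc}{\cP_{\mathrm{comp}}}
\newcommand{\Ps}{\cP_{\mathrm{stat}}}
\newcommand{\Ne}{N_{\mathrm{eff}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Statistical and Low-Degree Thresholds for\\ Clustering Persistent Regimes with\\ State-Specific Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models for longitudinal functional data often give each latent regime its own principal subspace and let regimes persist over time. We determine which regimes can then be recovered. The setting has a fixed number of centered regimes, fixed-rank subspaces in arbitrary relative position, a common isotropic residual, a sample size proportional to the basis dimension, and a diverging mean sojourn length. The answer is an explicit monotone map on partitions of the regimes. A polynomial-time algorithm recovers its coarsest fixed point, and a search over segmentations recovers its finest. Both use the regime frequencies, the signal matrices and a smoothing length. Neither needs a model of transitions or durations, and both tolerate arbitrary rescaling of individual curves. When the subspaces are randomly oriented and the regime is redrawn independently on successive intervals, no method improves on the finest fixed point. In the same setting, polynomials of degree up to a multiple of the effective number of intervals cannot detect the structure left unresolved by the coarsest. The results hold for all but finitely many sample-to-dimension ratios. Persistence thus attains the known-label threshold but, under the low-degree conjecture, not always efficiently: for $K$ equally frequent regimes with orthogonal spikes of equal strength, the two thresholds differ by the factor $K$.
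\end{abstract}

\noindent{\it Keywords:} Functional principal subspace; Hidden semi-Markov model; Low-degree polynomial; Phase transition; Spiked covariance.

\section{Introduction}\label{sec:intro}

Ordered sequences of curves often pass through regimes that differ in how the curves vary rather than in their average shape. Sensor windows cut at arbitrary phases from different gaits are a natural example. Clustering such data is circular: a regime's directions of variation are estimated from its curves, and its curves are recognized from those directions. Persistence should help, since neighboring curves usually share a regime. How much it helps is unclear when the number of basis coefficients is comparable to the number of curves.

High-dimensional data clustering and its functional version, funHDDC, describe each group by a low-dimensional subspace and an isotropic residual \citep{Bouveyron2007,Bouveyron2011}. \citet{Suherlan2026} combine these emissions, and their contaminated-Gaussian and $t$ variants, with hidden semi-Markov dynamics. In their simulations, temporal dependence brings the largest gain, state-specific subspaces with robust emissions improve on global functional principal components, and explicit durations add less. They point out that their comparison does not isolate the contribution of the subspaces, and their theory concerns identifiability from the population law. This leaves open which regimes can be learned from data, and at what computational cost.

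For a single population the corresponding question has a sharp answer. With $n$ observations in dimension $R$, a spike of strength $\theta$ separates from the sample spectrum when $n\theta^2/R>1$ \citep{Baik2005,Paul2007}, and no test detects it reliably below this level \citep{Onatski2013,Perry2018}. Thresholds for exchangeable mixtures with separated means are studied by \citet{Banks2018}. For dependent labels, \citet{Zhang2022} and \citet{Karagulyan2024} quantify how Markov memory improves the estimation of means. Clustering risk in hidden Markov models is analyzed by \citet{Gassiat2025} and, for slowly mixing Gaussian models, by \citet{Kaddouri2026}. Covariance change-point methods \citep{Wang2021} need segments long enough to reveal their own covariance. Here a segment may contain far fewer than $R$ curves, so a subspace can be found only by pooling many visits whose labels are unknown. To our knowledge, no sharp threshold is available for this problem.

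We give one for centered regimes with a common residual variance and fixed-rank subspaces, when $n/R$ converges to a noncritical value and the mean sojourn length diverges, however slowly. Knowing the labels up to a partition of the regimes makes certain directions visible. These directions separate certain regimes, which gives a new partition. The resulting map is explicit and monotone, and its two extreme fixed points govern the problem. The coarsest is recovered in polynomial time and the finest by a search over segmentations. For randomly oriented subspaces and independently redrawn regimes, the finest is the statistical limit, and the coarsest is the limit of low-degree polynomial tests. The algorithms use the population frequencies and signal matrices, but no duration model.

The result separates the three modeling components. Persistence makes the labels statistically free: regimes can be separated exactly when they differ on directions that could be detected with known labels. Low-degree methods, however, cannot use persistence to detect a first direction that pooled principal components miss. State-specific refitting continues from that first direction and can reduce the required sample size by a factor exponential in the number of regimes. Finally, the thresholds are the same for Gaussian, contaminated-Gaussian and $t$ emissions with a common tail law, and for all the interval lengths allowed in the lower bounds.

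Several ingredients have precedents. Operator thresholds and sequential discovery of directions occur in multi-index regression \citep{Troiani2025}. Our polynomial filters are matrix analogs of non-backtracking and self-avoiding walk statistics \citep{Krzakala2013,Hopkins2017}, built from the Wishart orthogonal polynomials used by \citet{Kusalik2007}. The lower bounds use the conditioned second moment \citep{Perry2018,Banks2018} and the low-degree method \citep{Kunisky2022}. The trade-off between degree and exhaustive search parallels that for sparse principal components \citep{Ding2024}, and reductions from recovery to low-degree testing appear in \citet{Ding2025}.

Section~\ref{sec:model} presents the model and the principal results, Section~\ref{sec:inference} describes the algorithms, Section~\ref{sec:examples} computes the thresholds in examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

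\section{Persistent regimes with state-specific subspaces}\label{sec:model}

\subsection{Observations and recovery criteria}

We observe $n$ ordered curves through their coefficients $\bm c_\ell\in\mathbb R^R$ in an orthonormal basis. Given the regimes $S_\ell\in\{1,\ldots,K\}$,
\begin{equation}\label{eq:model}
\bm c_\ell=\xi_\ell x_\ell,\qquad x_\ell\sim N_R(0,\Sigma_{S_\ell})\ \text{independently},\qquad \Sigma_k=I_R+U\Theta_kU^\top .
\end{equation}
The $R\times r$ matrix $U$ has orthonormal columns, and $\Theta_1,\ldots,\Theta_K$ are positive semidefinite $r\times r$ matrices. This is the funHDDC scale structure with zero means and unit residual variance, where $U$ spans the sum of the regime subspaces. The $\Theta_k$ need not commute, so the subspaces may be orthogonal, nested or oblique. The positive multipliers $\xi_\ell$ produce the Gaussian, contaminated-Gaussian and $t$ families.

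A clustering is a sequence $\widehat S_\ell\in\{1,\ldots,K\}$ computed from the curves. It \emph{resolves} a partition $\cP$ of the regimes if
\[
\min_{\sigma:\{1,\ldots,K\}\to\cP}\ \frac1n\#\{\ell:S_\ell\notin\sigma(\widehat S_\ell)\}\longrightarrow0\quad\text{in probability.}
\]
For the partition $\cS$ into singletons, this is consistent clustering up to relabeling. With $\pi_k$ the frequency of regime $k$, the contrast
\[
D_{jk}=\max_a\left|\frac1n\sum_{\ell=1}^n\one\{\widehat S_\ell=a\}\left(\frac{\one\{S_\ell=j\}}{\pi_j}-\frac{\one\{S_\ell=k\}}{\pi_k}\right)\right|
\]
measures whether regimes $j$ and $k$ are labeled differently at all. Resolving a partition that separates them forces $D_{jk}\ge1/K-o_P(1)$, whereas $D_{jk}\to0$ means that they are distinguished no better than by chance.

\subsection{Visible directions and the refinement map}

Let $\gamma=\lim n/R$. For a cell $G$ of a partition $\cP$, put $\pi_G=\sum_{k\in G}\pi_k$ and $\Theta_G=\sum_{k\in G}\pi_k\Theta_k/\pi_G$. Define an operator on $r\times r$ matrices and a set of \emph{invisible} directions by
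\begin{equation}\label{eq:operator}
\cT_\cP(Q)=\gamma\sum_{G\in\cP}\pi_G\,\Theta_GQ\,\Theta_G,\qquad
F(\cP)=\Bigl\{e\in\mathbb R^r:\ \sup_{L\ge1}\|\cT_\cP^L(ee^\top)\|_F<\infty\Bigr\}.
\end{equation}
The operator is self-adjoint and positive semidefinite for the Frobenius inner product. Hence $e\in F(\cP)$ exactly when $ee^\top$ has no component along eigenvalues above one. The set $F(\cP)$ is a subspace (Lemma~\ref{lem:map}). Define a new partition $\Phi(\cP)$ by
\begin{equation}\label{eq:Phi}
j\text{ and }k\text{ share a cell of }\Phi(\cP)\iff\operatorname{range}(\Theta_j-\Theta_k)\subseteq F(\cP).
\end{equation}

Let $\cP^{(0)}$ have a single cell and put $\cP^{(i+1)}=\Phi(\cP^{(i)})$. Lemma~\ref{lem:map} shows that
\[
\Pc=\cP^{(K-1)}\qquad\text{and}\qquad\Ps=\Phi(\cS)
\]
are the coarsest and the finest fixed points of $\Phi$. With $\bar\Theta=\sum_k\pi_k\Theta_k$, the space $F(\cP^{(0)})^\perp$ is spanned by the eigenvectors of $\bar\Theta$ whose eigenvalues exceed $\gamma^{-1/2}$. The iteration therefore starts at the classical threshold for pooled principal components.

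\subsection{Assumptions and principal results}

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[\textup{(A1)}] The integers $K\ge2$ and $r$, the probabilities $\pi_k>0$ and the distinct matrices $\Theta_k$ are fixed and known, and $\bar\Theta$ is nonsingular. The matrix $U$ and the regime path are unknown. As $n\to\infty$, $n/R\to\gamma\in(0,\infty)$, and no $\cT_\cP$ has eigenvalue one.
\item[\textup{(A2)}] The matrix $U$, the multipliers and the path are arbitrary, subject to two conditions. The regime frequencies converge to $\pi_k$. The number $N_n$ of regime changes satisfies $wN_n=o(n)$ for a known smoothing length $w=w_n\to\infty$.
\item[\textup{(A3)}] The matrix $U$ is uniformly distributed. Time is divided into known intervals of lengths $m_1,m_2,\ldots$, with $\Ne=n^2/\sum_bm_b^2\to\infty$. The regime is constant on each interval and drawn independently from $\pi$. The multipliers are independent of everything else.
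\end{enumerate}
\end{assumption}

The eigenvalue condition in (A1) excludes finitely many $\gamma$. Condition (A2) allows Markov, semi-Markov and calendar-dependent paths. Conditions (A2) and (A3) both apply when the regime is redrawn at renewal epochs with mean spacing $m\to\infty$, $m=o(n)$, and bounded coefficient of variation (Remark~\ref{rem:renewal}). Running times count real arithmetic operations and eigendecompositions.

\begin{theorem}[Recoverable partitions]\label{thm:main}
Suppose that \textup{(A1)} holds.
\begin{enumerate}
\item[\textup{(a)}] Under \textup{(A2)}, a polynomial-time algorithm resolves $\Pc$.
\item[\textup{(b)}] Under \textup{(A2)}, an algorithm with running time $n^{O(1)}\exp\{O(n/w)\}$ resolves $\Ps$.
\item[\textup{(c)}] Under \textup{(A3)}, every clustering satisfies $D_{jk}\to0$ in probability whenever $j$ and $k$ share a cell of $\Ps$.
\end{enumerate}
\end{theorem}

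To describe the computational limit, let $\PP$ be the model under (A3) and let $F=F(\Pc)$. Let $\QQ$ be the model in which each $\Theta_k$ is replaced by its compression to $F^\perp$. Under $\QQ$, regimes in the same cell of $\Pc$ have identical emissions. We give the analyst side information $\cJ$ consisting of the cell of $S_\ell$ for every $\ell$, the restriction of $U$ to $F^\perp$, the multipliers, and the exact regime at $\nu_n$ independent uniform times. Here $\nu_n\to\infty$ and $\nu_n=o(\Ne)$.

\begin{theorem}[Low-degree limit]\label{thm:low}
Suppose that \textup{(A1)} and \textup{(A3)} hold.
\begin{enumerate}
\item[\textup{(a)}] There are constants $c,C>0$ such that, with probability tending to one over $\cJ$, every polynomial $f$ of degree at most $c\Ne$ in the entries of $\bm c_1,\ldots,\bm c_n$ satisfies
\[
\bigl|\E_\PP(f\mid\cJ)-\E_\QQ(f\mid\cJ)\bigr|\le C\operatorname{Var}_\QQ(f\mid\cJ)^{1/2}.
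\]
The coefficients of $f$ may depend on $\cJ$.
\item[\textup{(b)}] Let $j$ and $k$ share a cell of $\Pc$. Suppose that a clustering algorithm has $D_{jk}\ge c_0$ with $\PP$-probability tending to one, for a constant $c_0>0$. Then, with $\cJ$ and $O(n)$ further operations, it gives a test of $\QQ$ against $\PP$ whose two error probabilities vanish.
\end{enumerate}
\end{theorem}

Both parts are unconditional. The low-degree conjecture asserts, for problems of this kind, that a bound up to degree $D$ as in (a) excludes reliable tests running in time $\exp(D/\operatorname{polylog}n)$ \citep{Kunisky2022}. Under that conjecture, improving on $\Pc$ in the renewal model takes time exponential in $n/m$, up to logarithmic factors in the exponent. Theorem~\ref{thm:main}(b) matches this up to those factors, since $w$ may be any diverging sequence with $w=o(m)$.

\section{Inference and computation}\label{sec:inference}

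Each curve is first rescaled to norm $\sqrt R$, which removes the multipliers. Fix a large integer $p$. The residue classes $1,\ldots,3K$ modulo $p$ are held out, three for each stage of the algorithm. The other curves form a training set that is reused at every stage. Put $\gamma_G=(1-3K/p)\gamma\pi_G$.

\subsection{Polynomial filters}

Define polynomials $q_l(\cdot\,;g)$ by
\[
q_0=1,\qquad q_1=x-g,\qquad q_{l+1}=(x-g-1)q_l-gq_{l-1}\quad(l\ge1).
\]
They are orthogonal for the Marchenko--Pastur law with mean and variance $g$, and $q_l$ has squared norm $g^l$. Suppose that each letter $a$ of an alphabet has a symmetric matrix $W_a$ and a rate $\gamma_a$. For a word $\bm a$, let $H_{\bm a}$ be the ordered product of $q_l(W_a;\gamma_a)$ over its maximal runs $a^l$. Then $H_\emptyset=I$ and
\begin{equation}\label{eq:rec}
H_{a\bm b}=(W_a-\gamma_aI)H_{\bm b}-\one\{a=b_1\}\,(H_{\bm b}+\gamma_aH_{\bm b^-}),
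\end{equation}
where $\bm b^-$ is $\bm b$ without its first letter and the indicator is zero for the empty word. The mirror image of \eqref{eq:rec} holds for appending a letter on the right. We write $\gamma_{\bm a}=\prod_i\gamma_{a_i}$ and $\Theta_{\bm a}=\Theta_{a_1}\Theta_{a_2}\cdots$.

Given a labeling of the curves by cells of $\cP$, let $W_G=R^{-1}\sum x_\ell x_\ell^\top$, summed over the training curves labeled $G$. For a unit vector $e\notin F(\cP)$ and a fixed length $L$, define the symmetric matrix
\begin{equation}\label{eq:filter}
H=\frac1s\sum_{\bm G\in\cP^L}(e^\top\Theta_{\bm G}e)H_{\bm G},\qquad
s^2=\sum_{\bm G\in\cP^L}\gamma_{\bm G}(e^\top\Theta_{\bm G}e)^2 .
\end{equation}
Since $s^2=(1-3K/p)^L\langle ee^\top,\cT_\cP^L(ee^\top)\rangle$, the number $s$ grows exponentially in $L$ once $p$ is large. With a nearly correct labeling, the eigenvalues of $H$ have mean square close to one, while its quadratic form at $Ue$ is close to $s$.

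\subsection{One refinement stage}

A stage receives a partition $\cP$ and a list of labelings by its cells. Let $\widehat\Sigma_1$ and $\widehat\Sigma_2$ be the uncentered sample covariances of its first two held-out classes. We may take $w$ to be a multiple of $p$, and we put $w'=w/p$.

\begin{enumerate}
\item \emph{Filter.} For each pair $j,k$ separated by $\Phi(\cP)$, fix a unit vector $e$ in $\operatorname{range}(\Theta_j-\Theta_k)\setminus F(\cP)$. Form \eqref{eq:filter} for each such vector and each labeling.
\item \emph{Extract.} For each $y\in\{1,2,4,\ldots\}$ with $y\le\|H\|$, let $\Pi_y$ project onto the eigenvectors of $H$ with eigenvalue at least $y$. Take as candidates the $r$ leading unit eigenvectors of $\Pi_y(\widehat\Sigma_1-I)\Pi_y$ within the range of $\Pi_y$, or all of them if there are fewer.
\item \emph{Prune.} Scan the candidates, keeping $u$ if $(u-u')^\top(\widehat\Sigma_2-I)(u-u')>\delta^2$ for every $u'$ kept earlier.
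\item \emph{Cluster.} Divide time into $B=\lfloor n/w\rfloor$ blocks of length $w$. For each kept $u$, let row $b$ of $Y_u$ be the average of $\operatorname{sign}(u^\top x_\ell)x_\ell$ over the $w'$ curves of the third held-out class in block $b$. Let $\widehat\Gamma$ be a best rank-$K$ approximation to
\[
\Gamma=\sum_u\bigl\{Y_uY_u^\top-(R/w')I_B\bigr\}.
\]
Choose $K$ rows of $\widehat\Gamma$ as centers so as to minimize the sum of squared distances from each row to its nearest center. Label every block by its nearest center, and label the leftover curves arbitrarily.
\end{enumerate}

\begin{proposition}[Refinement]\label{prop:stage}
Under \textup{(A1)} and \textup{(A2)} there are constants $p$, $L$ and $\delta$ with the following property. Suppose that the list has size $\exp\{o(n)\}$, is independent of the three held-out classes of the stage, and contains a labeling with $o_P(n)$ errors. Then the output resolves $\Phi(\cP)$.
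\end{proposition}

For Theorem~\ref{thm:main}(a), start from the constant labeling and run $K-1$ stages. Each stage passes on the at most $K^K$ labelings obtained by mapping its clusters to cells of the next partition. For Theorem~\ref{thm:main}(b), run one stage with $\cP=\cS$ and all labelings that are constant on blocks of length $w$. There are at most $K^{\lceil n/w\rceil}$ of these, and one has at most $wN_n=o(n)$ errors. A stage runs in time polynomial in $n$ and in the size of its list, so both parts follow from Proposition~\ref{prop:stage}.

\section{Examples}\label{sec:examples}

Suppose first that the subspaces share a frame, as in the nested design of \citet{Suherlan2026}, so that the $\Theta_k$ are diagonal. Coordinate $i$ is then visible under $\cP$ exactly when $\gamma\sum_G\pi_G(\Theta_G)_{ii}^2>1$.

For orthogonal spikes, $\Theta_k=\theta_ke_ke_k^\top$, this condition becomes $\gamma\theta_k^2\pi_k^2>\pi_G$, where $G$ is the current cell of $k$. The map $\Phi$ peels off regimes, and each removal lowers the threshold for the rest. With known labels the condition is $\gamma\theta_k^2\pi_k>1$. Table~\ref{tab} gives the resulting thresholds for two choices of frequencies. When the frequencies are equal, refitting gains nothing and the two fixed points are a factor $K$ apart in sample size. When they halve successively, refitting comes within a factor two of the statistical limit, whereas a single stage needs exponentially more data.

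\begin{table}[ht]
\centering
\caption{Critical value of $\gamma\theta^2$ above which a partition separates all regimes, for rank-one spikes of common strength $\theta$. The halving frequencies are $\pi_k=2^{-k}$ for $k<K$ and $\pi_K=2^{1-K}$.}\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
Design & $\cP^{(1)}$ & $\Pc$ & $\Ps$\\
\midrule
Orthogonal, equal frequencies & $K^2$ & $K^2$ & $K$\\
Orthogonal, halving frequencies & $4^{K-1}$ & $2^K$ & $2^{K-1}$\\
Two regimes at angle $2\phi$ & $\cos^{-4}\phi$ & $\cos^{-4}\phi$ & $2/(1+\cos^22\phi)$\\
\bottomrule
\end{tabular}
\end{table}

The last row has two equally frequent regimes with directions $u_\pm=(\cos\phi,\pm\sin\phi)^\top$, $0<\phi\le\pi/4$. Here $\bar\Theta=\theta\operatorname{diag}(\cos^2\phi,\sin^2\phi)$, the largest eigenvalue of $\cT_\cS$ is $\gamma\theta^2\{1+(u_+^\top u_-)^2\}/2$, and $\Theta_+-\Theta_-$ has full rank. If $\gamma\theta^2\sin^4\phi<1<\gamma\theta^2\cos^4\phi$, only the first axis is visible in the pooled covariance, and both regimes have the same variance along it. They are nevertheless resolved in polynomial time, however small the fixed angle. The information lies in the covariance between the leading score and the rest of the curve, which a projection onto that score discards.

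\section{Conclusion}\label{sec:conclusion}

For persistent regimes that differ only through their principal subspaces, a finite computation on the population parameters identifies what can be recovered. The finest fixed point of the refinement map is the statistical limit. The coarsest is attained in polynomial time and is the limit of low-degree tests. No model of durations or transitions is needed to attain either.

The results have limits. Theorem~\ref{thm:low} concerns polynomials, and its consequence for general algorithms rests on a conjecture. The lower bounds use independently redrawn regimes; other dynamics, such as a known cyclic order, can reveal more. The residual is isotropic, the constants in (A1) are known, and critical values of $\gamma$ are excluded. We do not analyze the EM algorithm.

Bounded mean sojourns are the natural next case, since clustering errors then persist and the shape of the duration law can affect them. Growing numbers of regimes and residual spectra that decay with frequency are also open.

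\appendix
\numberwithin{equation}{section}

\section{Properties of the refinement map}\label{app:map}

Throughout the appendices, $\|\cdot\|$ is the Euclidean or operator norm. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\begin{lemma}[Invisible subspaces and fixed points]\label{lem:map}
Suppose that \textup{(A1)} holds.
\begin{enumerate}
\item[\textup{(i)}] The set $F=F(\cP)$ is a subspace invariant under every $\Theta_G$, $G\in\cP$. The restriction of $\cT_\cP$ to matrices with rows and columns in $F$ has norm less than one.
\item[\textup{(ii)}] If $\cP'$ refines $\cP$, then $F(\cP')\subseteq F(\cP)$ and $\Phi(\cP')$ refines $\Phi(\cP)$.
\item[\textup{(iii)}] The partitions $\Pc$ and $\Ps$ are the coarsest and finest fixed points of $\Phi$, and $F(\Ps)=F(\cS)$.
\item[\textup{(iv)}] At a fixed point, every $\Theta_k$ is block diagonal with respect to $F\oplus F^\perp$, and its $F^\perp$ block depends only on the cell of $k$.
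\end{enumerate}
\end{lemma}

\begin{proof}
The map $\cT_\cP$ preserves the positive semidefinite order. The inequalities
\[
(e+e')(e+e')^\top\preceq2ee^\top+2e'e'^\top,\qquad
\gamma\pi_G\Theta_Gee^\top\Theta_G\preceq\cT_\cP(ee^\top)
\]
therefore show that $F$ is an invariant subspace. Expanding $\cT_\cP^L$ over words and applying the Cauchy--Schwarz inequality gives
\[
\langle ee'^\top,\cT_\cP^L(ee'^\top)\rangle^2\le\langle ee^\top,\cT_\cP^L(ee^\top)\rangle\,\langle e'e'^\top,\cT_\cP^L(e'e'^\top)\rangle .
\]
For $e,e'\in F$ the right side is bounded in $L$, so $ee'^\top$ has no component along eigenvalues above one. Since one is not an eigenvalue, (i) follows.

For (ii), let $G\in\cP$ denote the cell containing $G'\in\cP'$. For $Q\succeq0$,
\[
\cT_{\cP'}(Q)-\cT_\cP(Q)=\gamma\sum_{G'}\pi_{G'}(\Theta_{G'}-\Theta_G)Q(\Theta_{G'}-\Theta_G)\succeq0 .
\]
By induction $\cT_\cP^L(Q)\preceq\cT_{\cP'}^L(Q)$, which proves (ii).

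It follows that the $\cP^{(i)}$ are successive refinements and are all refined by every fixed point. They stabilize within $K-1$ steps, which proves the claim about $\Pc$. Next, $F(\cS)$ and its complement are invariant under all $\Theta_k$, and on the complement $\Theta_k$ is constant within cells of $\Ps$. Hence $\cT_{\Ps}$ and $\cT_\cS$ agree on matrices supported on $F(\cS)^\perp$. So $F(\Ps)$, which contains $F(\cS)$, meets $F(\cS)^\perp$ only in zero, and the two subspaces are equal. Thus $\Ps$ is fixed, and by (ii) it refines every fixed point.

Finally, at a fixed point $\Theta_k-\Theta_G$ is symmetric with range in $F$ for $k\in G$. Together with (i), this gives (iv).
\end{proof}

\section{Recovery of the regimes}\label{app:upper}

\subsection{Standard facts and normalization}

We use two standard results. First, let $\widehat\Sigma$ be the sample covariance of $m$ independent centered Gaussian vectors in dimension $d$, with covariances bounded in norm. With probability at least $1-2e^{-t}$,
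\begin{equation}\label{eq:cov}
\|\widehat\Sigma-\E\widehat\Sigma\|\le C\Bigl\{\sqrt{(d+t)/m}+(d+t)/m\Bigr\}.
\end{equation}
This is the net and Bernstein bound of \citet[Section~4.6]{Vershynin2018}, whose proof does not require equal covariances. In particular, the matrix $X$ with rows $x_\ell^\top$ has $\|X\|\le C\sqrt R$ with probability tending to one, and all moments of $\|X\|/\sqrt R$ are bounded.

Second, let $Z_a$ be independent standard Gaussian $n_a\times R$ matrices with $n_a/R\to\gamma_a$. The matrices $Z_a^\top Z_a/R$ are asymptotically free, with Marchenko--Pastur limits of mean and variance $\gamma_a$ \citep{Collins2006,Mingo2017}. That is, the normalized trace of each fixed polynomial $M$ in them converges in probability to a number $\tau(M)$. The functional $\tau$ vanishes on every product of centered one-letter polynomials in which adjacent letters differ.

By chi-squared tails and a union bound, $\max_\ell|\|x_\ell\|^2/R-1|\to0$ in probability. The rescaled data matrix is therefore within $o_P(\sqrt R)$ of $X$ in operator norm. Rescaling changes $W_G$, $\widehat\Sigma_1$ and $\widehat\Sigma_2$ by $o_P(1)$, uniformly over labelings. For a given $u$ it leaves the signs in $Y_u$ unchanged and changes $Y_u$ by $o_P(\sqrt{R/w'})=o_P(\sqrt B)$, while $\|Y_u\|=O_P(\sqrt B)$. It also preserves independence between disjoint sets of curves. These errors are absorbed by the estimates below, which we write for the Gaussian rows $x_\ell$.

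Since $N_n=o(n)$, the regime frequencies in each residue class converge to $\pi_k$. Hence $\E\widehat\Sigma_i=I+U\bar\Theta U^\top+o(1)$ for $i=1,2$.

\subsection{Filter lemmas}

\begin{lemma}[Noise and signal of a word]\label{lem:word}
Form the matrices $W_G$ with the true cell labels. For fixed words $\bm G,\bm G'$, in probability,
\[
R^{-1}\tr(H_{\bm G}^\top H_{\bm G'})\to\gamma_{\bm G}\one\{\bm G=\bm G'\},\qquad
U^\top H_{\bm G}U\to\gamma_{\bm G}\Theta_{\bm G}.
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:rec} shows by induction that $H_{G_1\cdots G_L}=\sum H_{a_1\cdots a_L}$, where the sum is over regimes $a_i\in G_i$. It therefore suffices to treat words in the regimes.

Each $W_a$ differs from a white Wishart matrix by a matrix of bounded rank and norm $O_P(1)$. Normalized traces thus have the limits $\tau$ described above. Consider $\tau(H_{\bm a}^\top H_{\bm b})$. If exactly one word is empty, or their first letters differ, freeness gives zero. Otherwise the two middle factors are $q_l(W_a)q_{l'}(W_a)$, which equals $\gamma_a^l\one\{l=l'\}$ plus a centered polynomial in $W_a$. The centered part contributes zero by freeness. Induction on the number of runs gives the first limit.

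For the second, define a linear map on polynomials by setting, for a monomial $M$,
\[
\partial_aM=\sum_{M=M_1W_aM_2}\tau(W_aM_1)\,M_2 .
\]
Let $v,v'$ be unit vectors in the range of $U$ and put $u=\Sigma_av$. Gaussian integration by parts in each of the $n_a$ training rows of regime $a$ gives
\[
\E\,v^\top W_aMv'=\frac{n_a}R\,\E\,u^\top Mv'
+\sum_{M=M_1W_aM_2}\E\left[\frac{\tr(W_aM_1)}R\,u^\top M_2v'+\frac{u^\top M_1^\top W_aM_2v'}R\right].
\]
The last term is $O(1/R)$, and the normalized trace converges in $L^2$. The Gaussian Poincar\'e inequality and the moment bounds on $\|X\|$ give $\operatorname{Var}(v^\top Mv')=O(1/R)$. By induction on the degree, $U^\top MU$ converges in probability and in mean to a matrix $\psi(M)$ satisfying
\begin{equation}\label{eq:stein}
\psi(I)=I_r,\qquad\psi(W_aM)=(I_r+\Theta_a)\,\psi(\gamma_aM+\partial_aM).
\end{equation}

We claim that
\begin{equation}\label{eq:deriv}
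\partial_aH_{\bm b}=\one\{a=b_1\}\gamma_aH_{\bm b^-}.
\end{equation}
By definition, $\partial_a(MW_c)=(\partial_aM)W_c+\one\{a=c\}\tau(W_aM)I$. By the first limit, $\tau(W_aH_{\bm b})$ equals $\gamma_a$ if $\bm b$ is empty or is the single letter $a$, and is zero otherwise. This gives \eqref{eq:deriv} for words of length at most one. For length two, the right-hand version of \eqref{eq:rec} gives
\[
\partial_aH_{bc}=\one\{a=b\}\gamma_aH_c+\one\{a=b=c\}\gamma_aI-\one\{a=b=c\}\gamma_aI .
\]
For longer words the trace term vanishes. Applying $\partial_a$ to the right-hand recursion for $H_{\bm bc}$ then gives $\one\{a=b_1\}\gamma_a$ times the same recursion for $H_{\bm b^-c}$. This proves \eqref{eq:deriv}.

Combining \eqref{eq:rec}, \eqref{eq:stein} and \eqref{eq:deriv},
\[
\psi(H_{a\bm b})=\gamma_a\Theta_a\psi(H_{\bm b})+\one\{a=b_1\}\bigl\{\gamma_a\Theta_a\psi(H_{\bm b^-})-\psi(H_{\bm b})\bigr\}.
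\]
The last term vanishes by induction on the length, and the second limit follows.
\end{proof}

The next lemma allows the training set to be reused, which is necessary for a sharp threshold.

\begin{lemma}[Stability under label errors]\label{lem:stable}
Let $H$ be formed from a labeling with $o_P(n)$ errors, which may depend arbitrarily on the training curves. Then $R^{-1}\tr H^2\to1$ and $(Ue)^\top H(Ue)\to s$ in probability.
\end{lemma}

\begin{proof}
For the true labels this follows from Lemma~\ref{lem:word} and \eqref{eq:filter}. Write $W_G$ and $\widehat W_G$ for the matrices formed from the true and the given labels. Their difference has rank $o_P(n)$ and norm $O_P(1)$, so normalized traces of fixed polynomials change by $o_P(1)$.

Let $M$ be a monomial in the true matrices, let $v=Ue$, and let $X_a$ contain the training rows of regime $a$. Multiplying $X_a$ on the left by an orthogonal matrix preserves its law and leaves $M$ unchanged. Hence $X_aMv$ has a rotation-invariant law, and its norm is $O_P(\sqrt R)$. A uniform unit vector in $\mathbb R^{n_a}$ has squared mass $o_P(1)$ on its $o(n)$ largest coordinates, as one sees by writing it as a normalized Gaussian vector and truncating. If $X_{\mathrm{err}}$ contains the mislabeled training rows, it follows that
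\[
\|(\widehat W_G-W_G)Mv\|\le R^{-1}\|X\|\,\|X_{\mathrm{err}}Mv\|=o_P(1).
\]
Telescope each product so that the true matrices stand to the right of the difference. Every monomial applied to $v$ then changes by $o_P(1)$.
\end{proof}

\subsection{Proof of the refinement proposition}

\begin{proof}[Proof of Proposition~\ref{prop:stage}]
If $\Phi(\cP)$ has one cell there is nothing to prove. Choose $p$ so that every eigenvalue above one of every $\cT_\cP$ remains above one after multiplication by $1-3K/p$. Fix a pair $j,k$ separated by $\Phi(\cP)$, its vector $e$, and $v=Ue$. Let $\lambda_0>0$ be the smallest eigenvalue of $\bar\Theta$. All assertions below hold with probability tending to one.

\emph{Step 1: a small subspace carrying the signal.}
Take $L$ large enough that $s\ge1$. By \eqref{eq:rec}, every labeling has $\|H\|\le C^L$, with $C$ independent of $L$. For a labeling in the list with the fewest errors, Lemma~\ref{lem:stable} gives $\tr H^2\le2R$ and $v^\top Hv\ge s/2$. Since $H\preceq I+\sum_yy\Pi_y$ and there are at most $CL$ dyadic levels, some $y\le C^L$ satisfies
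\begin{equation}\label{eq:level}
\operatorname{rank}\Pi_y\le\frac{2R}{y^2},\qquad\|\Pi_yv\|^2\ge\frac hy,\qquad h=\frac{s/2-1}{CL}.
\end{equation}
Because $s$ grows exponentially, $h\to\infty$ as $L\to\infty$.

\emph{Step 2: a vector correlated with the signal.}
The projection $\Pi=\Pi_y$ is independent of $\widehat\Sigma_1$. By \eqref{eq:cov} with $t=\sqrt n$ and by \eqref{eq:level},
\[
\|\Pi(\widehat\Sigma_1-I)\Pi-A\|\le C_p/y,\qquad A=\Pi U\bar\Theta U^\top\Pi,
\]
where $C_p$ does not depend on $L$. The matrix $A$ has rank at most $r$. By Weyl's inequality, every unit vector $z$ in the range of $\Pi$ that is orthogonal to the extracted eigenvectors has $z^\top Az\le2C_p/y$. Since $A\succeq\lambda_0(\Pi v)(\Pi v)^\top$, the extracted vectors satisfy
\[
\sum_u(u^\top v)^2\ge(h-2C_p/\lambda_0)/y .
\]
Fix $L$ so that $h\ge1+2C_p/\lambda_0$ for all the finitely many partitions and pairs. Some candidate then has $|u^\top v|\ge c_1$, where $c_1=(rC^L)^{-1/2}$.

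\emph{Step 3: a bounded list.}
There are $\exp\{o(n)\}$ candidates, and they are independent of $\widehat\Sigma_2$. Applying \eqref{eq:cov} in dimension one with a union bound gives, uniformly over pairs,
\[
(u-u')^\top(\widehat\Sigma_2-I)(u-u')=\|\bar\Theta^{1/2}U^\top(u-u')\|^2+o_P(1).
\]
The points $\bar\Theta^{1/2}U^\top u$ of the kept vectors are thus $\delta/2$-separated in a bounded subset of $\mathbb R^r$, so their number is bounded. The point of every candidate is within $2\delta$ of one of them. Taking $\delta=c_1\sqrt{\lambda_0}/4$, some kept vector has $|u^\top v|\ge c_1/2$. Write $e=(\Theta_j-\Theta_k)g$ for a fixed vector $g$. Then
\begin{equation}\label{eq:sep}
\|(\Sigma_j-\Sigma_k)u\|=\|(\Theta_j-\Theta_k)U^\top u\|\ge c_1/(2\|g\|).
\end{equation}

\emph{Step 4: the block statistics.}
Condition on the kept vectors, which are independent of the third held-out class. With $\kappa=\E|N(0,1)|$, the mean of $\operatorname{sign}(u^\top x)x$ in regime $a$ is
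\[
\mu_a(u)=\kappa\,\Sigma_au/(u^\top\Sigma_au)^{1/2}.
\]
These vectors are bounded and satisfy $\Sigma_au=\kappa^{-2}\{u^\top\mu_a(u)\}\mu_a(u)$. Let $\mu_a$ stack them over the kept $u$. By \eqref{eq:sep}, $\|\mu_j-\mu_k\|\ge c$ for every pair separated by $\Phi(\cP)$.

Let $a(b)$ be the regime at the start of block $b$. At most $N_n=o(B)$ blocks contain a change. For a kept $u$, let $\mathcal L$ be the span of $u$ and the columns of $U$, of dimension $d\le r+1$. Split $Y_u=Y_\parallel+Y_\perp$ by projecting its rows onto $\mathcal L$ and $\mathcal L^\perp$.

Row $b$ of $Y_\parallel$ has mean squared distance $O(1/w')$ from $\mu_{a(b)}(u)$ if the block contains no change, and $O(1)$ otherwise. The total squared distance is $o_P(B)$. The projection of $x_\ell$ onto $\mathcal L^\perp$ is standard Gaussian and independent of $u^\top x_\ell$. In a basis of $\mathcal L^\perp$, the entries of $Y_\perp$ are therefore independent $N(0,1/w')$ variables. By \eqref{eq:cov},
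\[
\Bigl\|Y_\perp Y_\perp^\top-\frac{R-d}{w'}I_B\Bigr\|=O_P\Bigl(\frac{\sqrt{RB}+B}{w'}\Bigr)=O_P\Bigl(\frac B{\sqrt w}\Bigr)=o_P(B).
\]
Since $Y_\parallel Y_\perp^\top=0$, we obtain $\|\Gamma-\Gamma^0\|=o_P(B)$, where $\Gamma^0_{bb'}=\mu_{a(b)}^\top\mu_{a(b')}$. This matrix has rank at most $K$, so
\[
\|\widehat\Gamma-\Gamma^0\|_F\le2\sqrt{2K}\,\|\Gamma-\Gamma^0\|=o_P(B).
\]

\emph{Step 5: classification.}
Divide all rows by $\sqrt B$, and let $z_a$ be the row of $\Gamma^0$ belonging to regime $a$. The numbers $(\mu_j-\mu_k)^\top\mu_j$ and $(\mu_j-\mu_k)^\top\mu_k$ differ by $\|\mu_j-\mu_k\|^2$. Hence
\[
\|z_j-z_k\|^2\ge\tfrac12\{\min_a\pi_a-o(1)\}\|\mu_j-\mu_k\|^4,
\]
and rows from different cells of $\Phi(\cP)$ are at least a constant $c_2$ apart.

The rows of $\widehat\Gamma$ have total squared distance $o_P(B)$ from the $z_{a(b)}$. Choosing the most accurate row of each regime as a center shows that the optimal clustering cost is $o_P(B)$. All but $o_P(B)$ blocks are therefore assigned a center within $c_2/3$ of $z_{a(b)}$. Map each center to the cell of its nearest $z_a$. All these blocks receive the correct cell, and the total number of errors is $o_P(n)+wN_n+w=o_P(n)$.
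\end{proof}

\section{Statistical and low-degree lower bounds}\label{app:lower}

\subsection{Reduction and auxiliary lemmas}

Let $\cP$ be either fixed point, with $F=F(\cP)$ and $q=\dim F$. If $q=0$, then $\cP=\cS$ and the corresponding claims are trivial. Otherwise let $\QQ$ be the model with each $\Theta_k$ compressed to $F^\perp$. Condition on the multipliers and divide by them. Condition also on the cell path and on the restriction of $U$ to $F^\perp$.

By Lemma~\ref{lem:map}(iv), the projection of the curves onto $UF^\perp$ has the same law under $\PP$ and $\QQ$ and is independent of the remaining projection. The latter has dimension $R_0=R-r+q$. As an $n\times R_0$ matrix, it equals $Z$ under $\QQ$ and $\Xi+Z$ under $\PP$. Here $Z$ is standard Gaussian, row $\ell$ of $\Xi$ is $(Vf_\ell)^\top$, $V$ is a uniform $R_0\times q$ frame, and the $f_\ell\sim N_q(0,\Theta_{S_\ell})$ are independent given the path. From now on, $\Theta_k$ and $\cT$ denote their restrictions to $F$. For a conditionally independent copy $\Xi'$,
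\begin{equation}\label{eq:overlap}
\langle\Xi,\Xi'\rangle=\sum_\ell f_\ell^\top Of'_\ell,\qquad O=V^\top V' .
\end{equation}

We use two identities for additive Gaussian models \citep[Section~2]{Kunisky2022}. The second moment of the likelihood ratio is $\E\exp\langle\Xi,\Xi'\rangle$. If $\Xi$ has moments of all orders, then
\begin{equation}\label{eq:ldlr}
\sup_{\deg f\le D}\frac{\{\E f(\Xi+Z)\}^2}{\E f(Z)^2}=\sum_{d=0}^D\frac{\E\langle\Xi,\Xi'\rangle^d}{d!}.
\end{equation}

\begin{lemma}[Uniform frames]\label{lem:frame}
A uniform $m\times q$ frame $V$ satisfies
\[
\E\exp\langle A,V\rangle\le\exp\bigl[\|A\|_F^2/\{2(m-q+1)\}\bigr]
\]
for every fixed $A$. Consequently $\E\exp(\lambda R_0\|O\|_F^2/2)=O(1)$ for each fixed $\lambda\in(0,1)$.
\end{lemma}

\begin{proof}
A uniform unit vector $z$ in dimension $d$ satisfies $\E\exp(a^\top z)\le\exp\{\|a\|^2/(2d)\}$, by comparison of even moments with those of a Gaussian. Given the preceding columns, each column of $V$ is uniform on the unit sphere of a subspace of dimension at least $m-q+1$. Integrating the columns in reverse order proves the first claim. For a standard Gaussian $q\times q$ matrix $A$, it gives
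\[
\E e^{\lambda R_0\|O\|_F^2/2}=\E e^{\sqrt{\lambda R_0}\langle A,O\rangle}\le\Bigl(1-\frac{\lambda R_0}{R_0-q+1}\Bigr)^{-q^2/2}
\]
for all large $R_0$.
\end{proof}

\begin{lemma}[No separation under the reduced model]\label{lem:null}
If $j$ and $k$ share a cell of $\cP$, every clustering has $D_{jk}\to0$ in $\QQ$-probability.
\end{lemma}

\begin{proof}
Under $\QQ$ the data depend on the path only through its cells. Given the cell path and the clustering, the interval labels are independent, with probabilities $\pi_a/\pi_G$ within their cell $G$. Each of the $K$ averages in the definition of $D_{jk}$ then has mean zero and variance at most $C\sum_bm_b^2/n^2=C/\Ne$.
\end{proof}

\subsection{Proof of the statistical lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $\cP=\Ps$. By Lemma~\ref{lem:map}, $F=F(\cS)$ and $\|\cT_\cS\|<1$. Fix $\epsilon>0$ and $\lambda$ with $(1+\epsilon)^2\|\cT_\cS\|<\lambda<1$. Condition on the entire path. Since $\Ne\to\infty$, we may restrict to paths whose regime counts satisfy $n_a/n=\pi_a+o(1)$ uniformly.

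The factors of regime $a$ form a matrix $Y_a\Theta_a^{1/2}$, with $Y_a$ standard Gaussian of size $n_a\times q$. Let $\PP'$ be $\PP$ conditioned on $Y_a^\top Y_a\preceq(1+\epsilon)n_aI$ for all $a$. The total variation distance between $\PP$ and $\PP'$ tends to zero. Under $\PP'$ we still have $Y_a=V_a(Y_a^\top Y_a)^{1/2}$, where the $V_a$ are independent uniform frames, independent of the Gram matrices.

The overlap \eqref{eq:overlap} is linear in $V_a$, with coefficient
\[
Y'_a\Theta_a^{1/2}O^\top\Theta_a^{1/2}(Y_a^\top Y_a)^{1/2}.
\]
Its squared Frobenius norm is at most $(1+\epsilon)^2n_a^2\langle O,\Theta_aO\Theta_a\rangle$. By Lemma~\ref{lem:frame}, for large $n$,
\[
\E_\QQ\Bigl(\frac{\mathrm d\PP'}{\mathrm d\QQ}\Bigr)^2
\le\E\exp\Bigl\{\frac{(1+\epsilon)^2}2\sum_a\frac{n_a^2}{n_a-q+1}\langle O,\Theta_aO\Theta_a\rangle\Bigr\}
\le\E e^{\lambda R_0\|O\|_F^2/2}\le C .
\]
The conditioning variables have the same law under both models. Averaging over them and applying the Cauchy--Schwarz inequality gives $\PP(A)\le\{C\QQ(A)\}^{1/2}+o(1)$ for every event $A$ determined by the path, the data and any auxiliary randomization. Lemma~\ref{lem:null} completes the proof.
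\end{proof}

\subsection{Proof of the low-degree theorem}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $\cP=\Pc$, and fix $\rho$ and $\lambda$ with $\|\cT_\cP\|<\rho<\lambda<1$.

\emph{Step 1: the overlap of two paths.}
The intervals containing the $\nu_n$ sampled times have expected total length at most $\nu_nn/\Ne=o(n)$. With probability tending to one, their total length is $o(n)$ and the cell frequencies are $\pi_G+o(1)$. Fix such a value of $\cJ$. For conditionally independent paths $S$ and $S'$, define
\[
\cT_{S,S'}(Q)=R_0^{-1}\sum_\ell\Theta_{S_\ell}Q\,\Theta_{S'_\ell}.
\]
Its expectation is $\cT_\cP+o(1)$. It is a sum of independent interval contributions of norm $O(m_b/n)$, in a space of fixed dimension. Hoeffding's inequality gives
\begin{equation}\label{eq:paths}
\Pr(\|\cT_{S,S'}\|>\rho)\le Ce^{-c_3\Ne},
\end{equation}
and $\|\cT_{S,S'}\|\le C$ always.

\emph{Step 2: moments of the signal overlap.}
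Given $S$, $S'$ and $O$, the moment generating function of \eqref{eq:overlap} near zero is
\[
\prod_\ell\det(I-z^2A_\ell)^{-1/2}=\exp\Bigl\{\sum_{i\ge1}\frac{z^{2i}}{2i}\sum_\ell\tr A_\ell^i\Bigr\},\qquad
A_\ell=\Theta_{S_\ell}^{1/2}O\,\Theta_{S'_\ell}O^\top\Theta_{S_\ell}^{1/2}.
\]
Put $\theta=\max_a\|\Theta_a\|$, $\beta=\theta^2\|O\|_F^2$ and $\alpha=\sum_\ell\tr A_\ell$. Then $\|A_\ell\|\le\beta$ and
\[
\alpha=R_0\langle O,\cT_{S,S'}(O)\rangle\le R_0\|\cT_{S,S'}\|\,\|O\|_F^2 .
\]
Since $\sum_\ell\tr A_\ell^i\le\alpha\beta^{i-1}$, the series is dominated coefficientwise by $(1-\beta z^2)^{-\alpha/(2\beta)}$. Its odd coefficients vanish, and its coefficient of $z^{2d}$ is at most
\[
\frac{(\alpha/2+d\beta)^d}{d!}\le\Bigl(\|\cT_{S,S'}\|+\frac{2d\theta^2}{R_0}\Bigr)^d\,\frac{(R_0\|O\|_F^2/2)^d}{d!}.
\]
The matrix $O$ is independent of the paths. By Lemma~\ref{lem:frame}, the last fraction has expectation at most $C\lambda^{-d}$.

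\emph{Step 3: summation.}
Fix $\rho'\in(\rho,\lambda)$. Because $\Ne\le n$, for small $c$ we have $\rho+2d\theta^2/R_0\le\rho'$ whenever $2d\le c\Ne$. By \eqref{eq:paths}, the right side of \eqref{eq:ldlr} with $D=\lfloor c\Ne\rfloor$ is at most
\[
C\sum_{d\le c\Ne/2}\bigl\{(\rho'/\lambda)^d+e^{-c_3\Ne}C^d\bigr\}.
\]
This is bounded when $c$ is small enough. Given a polynomial in the full data, integrate out the projection onto $UF^\perp$. This preserves both means and increases neither the degree nor the $\QQ$-variance. Applying \eqref{eq:ldlr} after subtracting the $\QQ$-mean proves (a).

\emph{Step 4: from clustering to testing.}
Run the clustering algorithm on the curves. Estimate $D_{jk}$ by replacing each average over all times by the average over the $\nu_n$ sampled times, whose regimes are part of $\cJ$. These times are independent of the path and the clustering, so the error is $O_P(\nu_n^{-1/2})$ under both models. Reject $\QQ$ when the estimate exceeds $c_0/2$. The hypothesis of (b) and Lemma~\ref{lem:null} show that both error probabilities vanish.
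\end{proof}

\subsection{Scope of the assumptions}

\begin{remark}[Semi-Markov paths]\label{rem:renewal}
Redraw the regime from $\pi$ at the epochs of a renewal process started at the first observation. The path is semi-Markov, each sojourn being a geometric sum of spacings, and it is Markov when the spacings are geometric. Let the spacings have mean $m\to\infty$, with $m=o(n)$, and second moment $O(m^2)$. This includes geometric and shifted Poisson laws, and shifted negative-binomial laws with size bounded away from zero. By Lorden's inequality and Wald's identity, there are $O_P(n/m)$ intervals and $\sum_bm_b^2=O_P(nm)$. Conditionally on the epochs, (A3) therefore holds with $\Ne$ of order $n/m$ in probability. Condition (A2) holds in probability for every $w\to\infty$ with $w=o(m)$. The theorems apply by conditioning and passing to subsequences, and the two fixed points are the same for all these spacing laws.
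\end{remark}

\begin{remark}[Means and residual variances]
Equal means and residual variances isolate the part of the problem in which a threshold occurs. For Gaussian curves, $\|x_\ell\|^2/R$ consistently estimates the residual variance of the current regime. With a common residual variance and bounded means, Steps 4 and 5 of the proof of Proposition~\ref{prop:stage} apply to plain block averages, with $\mathcal L$ spanned by the means and the columns of $U$. They separate regimes whose means are a fixed positive distance apart, for every $\gamma>0$.
\end{remark}

\end{document}
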